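# Limits of Design for Model Averaging in Misspecified Dose-Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the design of an experiment can reduce the mean squared error of a model averaging estimate of an effective dose. The errors are normal, the candidate models are analytic with compact parameter sets, and the true curve varies in a Hölder ball of order $\beta\in[1,2]$ around an increasing curve. We treat fixed weights, smooth AIC-weights and all rules of model selection. Without an interim analysis, the risk under one fixed prior is bounded away from zero for all designs and sample sizes. For adaptive designs with a fixed number $K$ of stages we prove a lower bound for the maximal risk. Under regularity and interpolation conditions on the models it is attained, by a design in which the models are fitted to the last stage. For $\beta=1$ and $n$ observations the resulting rate is $n^{-(1-3^{1-K})}$, which a nonparametric estimate reaches one stage earlier.

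## 1 Introduction

In dose finding it is common to fit several parametric curves and to select or average the resulting estimates of a target dose (Buckland et al., 1997; Hjort and Claeskens, 2003; Schorning et al., 2016). If no model is correct, each fit converges to a best approximation of the truth (White, 1982), and this approximation depends on the design. The design therefore controls the bias as well as the variance, a point going back to Box and Draper (1959).

Designs for model averaging were introduced by Alhorn, Schorning and Dette (2019) for nested, locally misspecified models. Alhorn, Dette and Schorning (2019), cited below as ADS, treat non-nested models which may all be wrong. They minimize a prior mean of the asymptotic mean squared error and report simulated reductions of up to 85%. They name designs for data dependent weights and adaptive designs as open problems. Bornkamp et al. (2011) proposed adaptive designs under model uncertainty, and Shen and O'Quigley (1996) and Oron et al. (2011) studied the consistency of sequential dose finding with a wrong working model. None of these papers gives a lower bound for the risk of model averaging that is valid for all designs.

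A separate literature estimates a target dose nonparametrically. Tang et al. (2011) obtain the rate $n^{-1/2}$ for smooth curves by fitting a line to a second stage placed near a pilot estimate. Tang et al. (2013) and Mallik et al. (2014) study repeated isotonic regression, and Yu et al. (2025) give minimax bounds for fully sequential experiments. Lower bounds that hold for all estimates cannot show what is lost by working with parametric candidate models.

The aim of this paper is to quantify that loss. We assume normal errors, finitely many analytic models with compact parameter sets, and a true curve in an arbitrarily small Hölder ball of order $\beta\in[1,2]$. The lower bounds cover the three estimates compared by ADS. Put

$$q_0=0,\qquad q_k=\frac{\beta}{2\beta+1}\,(1+q_{k-1}).\tag{1.1}$$

1. For one prior, the Bayesian criterion of ADS is bounded away from zero uniformly in the design, the weights and the sample size (Theorem 3.1).
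2. For fixed $K$, every $K$-stage design has maximal mean squared error at least of order $n^{-\min\{1,\,2\beta q_{K-1}\}}$ (Theorem 3.2). This holds whether or not the earlier stages enter the fit.
3. This order is attained if the models are regular, can interpolate the true curve to order $\beta$, and are fitted to the last stage (Theorem 3.3).

Whenever the exponent is less than one, the bound exceeds the risk of a simple nonparametric estimate by a power of $n$. The main step is Proposition 6.2, which limits what model averaging can learn from the last stage, whatever the number and position of its observations.

Section 2 introduces the setting and Section 3 states the results. They are applied to dose finding models in Section 4. Section 5 lists what remains open, and Section 6 contains the assumptions and proofs.

## 2 Model averaging in multi-stage experiments

### 2.1 Basic terminology

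We observe $Y_i=g(x_i)+\varepsilon_i$ at doses $x_i\in[0,1]$, with independent $\mathcal N(0,\sigma^2)$ errors and $\sigma>0$. For fixed $\alpha\in(0,1)$ the target is the effective dose $\mathrm{ED}_\alpha$,

$$\mu(g)=\inf\Big\{x\in[0,1]:\frac{g(x)-g(0)}{g(1)-g(0)}\ge\alpha\Big\}.$$

Fix $g_0\in C^2[0,1]$, a radius $0<\rho<\min g_0'$ and $\beta\in[1,2]$. The true curve belongs to

$$\mathcal G_\beta=\{g\in C^1[0,1]:\|g-g_0\|_\beta\le\rho\},\qquad \|f\|_\beta=\|f\|_\infty+\|f'\|_\infty+\sup_{x\ne y}\frac{|f'(x)-f'(y)|}{|x-y|^{\beta-1}}.$$

Every $g\in\mathcal G_\beta$ satisfies $g'\ge\ell:=\min g_0'-\rho>0$.

A *$K$-stage design* takes at most $n$ observations in $K$ batches. The size and the doses of each batch are measurable functions of the earlier data and of an independent randomization.

The candidate models are $\mathcal F_s=\{\eta_s(\cdot,\theta):\theta\in\Theta_s\}$ with compact $\Theta_s\subset\mathbb R^{p_s}$, $s=1,\dots,r$. We write $\mathcal F_0$ for their union. The models are fitted to a set $D$ of observations, which contains the last stage and is chosen before the responses of that stage are seen. In particular, $D$ may consist of all observations. Let $\hat\eta_s$ be any measurable minimizer over $\mathcal F_s$ of

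$$S(\eta)=\sum_{i\in D}(Y_i-\eta(x_i))^2 .$$

With $S_s=S(\hat\eta_s)$ and $\hat\mu_s=\mu(\hat\eta_s)$, the model averaging estimate is

$$\hat\mu_{\rm mav}=\sum_{s=1}^r w_s\hat\mu_s,\qquad w_s\ge0,\quad \sum_s w_s=1.$$

We consider three types of weights.

- **(W1) Fixed weights.** They may depend on the first $K-1$ stages.
- **(W2) Smooth AIC-weights.** Here $w_s\propto e^{-p_s}S_s^{-\lambda}$. The usual choice is $\lambda=|D|/2$, but any $\lambda\ge0$ determined before the last responses are seen is allowed. If some $S_s$ is zero, the weights are arbitrary.
- **(W3) Model selection.** The weights $w_s\in\{0,1\}$ are arbitrary functions of all the data.

### 2.2 What the candidate models do not see

The following informal argument explains the rates. Suppose that the first $K-1$ stages locate the target in an interval of length $\delta$. On this interval the true curve may oscillate with amplitude of order $\delta^\beta$, which moves the target by the same order.

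A last stage concentrated on the interval can detect such an oscillation. The candidate curves, however, are almost polynomials there. An oscillation that is orthogonal to polynomials with respect to the design changes all residual sums of squares by almost the same amount. It should therefore leave the fits and the weights almost unchanged.

The difficulty is that the design is arbitrary. Its information matrices may be nearly singular, the least squares problems may have several solutions, and the AIC values may be nearly tied. The asymptotic theory of White (1982) therefore does not apply, and we use a finite sample argument.

## 3 Lower bounds and rate optimal designs

### 3.1 Lower bounds for all designs

The lower bounds need only Assumption (A1) of Section 6.1. It says that the candidate curves are analytic in the dose and the parameter, and that their effective doses are analytic in the parameter.

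For an approximate design $\xi$, fixed weights and a prior $\pi$, the criterion of ADS is

$$\Phi^\pi_{\rm mav}(\xi)=\int\Big\{\frac{\sigma_w^2(\xi,g)}n+\Big(\sum_s w_s\mu(\eta^*_{s,g,\xi})-\mu(g)\Big)^2\Big\}\,d\pi(g).$$

Here $\sigma_w^2\ge0$ is a variance term, and $\eta^*_{s,g,\xi}$ is the best $L^2(\xi)$-approximation of $g$ in $\mathcal F_s$, which is required to be unique.

**Theorem 3.1.** *Assume (A1). There are a constant $c>0$ and a prior $\pi$ on $\mathcal G_2$ such that*

$$\int\mathbb E_g\big(\hat\mu_{\rm mav}-\mu(g)\big)^2\,d\pi(g)\ge c$$

*for all $n$, all one-stage designs and all weights (W1)–(W3). Moreover, $\Phi^\pi_{\rm mav}(\xi)\ge c$ for all $n$, all fixed weights and all finitely supported designs $\xi$ for which the criterion is defined. Under $\pi$, the function $g-g_0$ lies in a finite-dimensional space of $C^\infty$ functions.*

The prior is chosen before the design, and $c$ does not depend on the number of dose levels.

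**Theorem 3.2.** *Assume (A1), and fix $\beta\in[1,2]$ and $K\ge1$. There are $c>0$ and $n_0$ such that*

$$\sup_{g\in\mathcal G_\beta}\mathbb E_g\big(\hat\mu_{\rm mav}-\mu(g)\big)^2\ge c\,n^{-\min\{1,\,2\beta q_{K-1}\}}\tag{3.1}$$

*for all $n\ge n_0$, all $K$-stage designs, all choices of $D$ and all weights (W1)–(W3).*

*If $K\ge2$ and $\sigma$ is known, (3.1) also holds for Bayesian model averaging, that is, for the posterior mean of $\mu(\eta)$ under any prior on $\mathcal F_0$.*

### 3.2 Designs attaining the bound

Two further assumptions are needed. Assumption (A2) is a regularity condition, whose main part is that each candidate curve crosses its target level once and transversally. Assumption (A3) of order $\gamma$ says that each model can match the true curve at $0$ and $1$, and to order $\gamma$ at the target.

**Theorem 3.3.** *Fix $\beta\in[1,2]$ and $K\ge1$. Assume (A1), (A2) and (A3) of order $\gamma\in[1,\beta]$. For all large $n$ there is a $K$-stage design such that, with $D$ equal to the last stage and for arbitrary weights,*

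$$\sup_{g\in\mathcal G_\beta}\mathbb E_g\big(\hat\mu_{\rm mav}-\mu(g)\big)^2\le C\,n^{-\min\{1,\,2\gamma q_{K-1}\}}.$$

*In particular, the order in (3.1) is exact if $\gamma=\beta$.*

The design depends neither on the candidate models nor on the weights. Its first $K-1$ stages produce successive pilot estimates $\hat t_1,\dots,\hat t_{K-1}$. Its last stage allocates equally to $0$, $1$ and two doses next to $\hat t_{K-1}$. This follows the idea of Tang et al. (2011). An upper bound of the same form was obtained by Belitser et al. (2012) for the maximum of a regression function.

For comparison, one may use all $K$ stages for the pilot estimate. The proof shows that

$$\sup_{g\in\mathcal G_\beta}\mathbb E_g\big(\hat t_K-\mu(g)\big)^2\le C\,n^{-\min\{1,\,2q_K\}}.\tag{3.2}$$

By (1.1),

$$1-2\beta q_{K-1}=(2\beta+1)(1-2q_K).$$

Thus, if the rate in (3.2) exceeds $1/n$ by some factor, the risk of model averaging exceeds $1/n$ by at least a constant times the $(2\beta+1)$th power of that factor. Table 1 gives some values.

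| | $K=1$ | $K=2$ | $K=3$ |
|---|---|---|---|
| $\beta=1$ | $0$ (2/3) | 2/3 (8/9) | 8/9 (26/27) |
| $\beta=5/4$ | $0$ (5/7) | 25/28 (95/98) | 1 (1) |
| $\beta=2$ | $0$ (4/5) | 1 (1) | 1 (1) |

*Table 1: Exponent of $1/n$ in the lower bound (3.1) for model averaging. The exponent in (3.2) is shown in parentheses.*

## 4 Application to dose finding models

### 4.1 Models with three parameters

ADS use the log-linear, Emax, exponential and quadratic models. The first three have the form $\vartheta_1+\vartheta_2\varphi(x,\vartheta_3)$, with $\varphi=\log(x+\vartheta_3)$, $x/(x+\vartheta_3)$ and $e^{x/\vartheta_3}$. Their effective doses are

$$\vartheta_3^{1-\alpha}(1+\vartheta_3)^\alpha-\vartheta_3,\qquad \frac{\alpha\vartheta_3}{1-\alpha+\vartheta_3},\qquad \vartheta_3\log\big(1-\alpha+\alpha e^{1/\vartheta_3}\big).$$

Hence (A1) and (A2) hold on compact sets with $\vartheta_2\ne0$ and $\vartheta_3>0$. In the exponential model $\vartheta_3<0$ is also allowed.

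For a quadratic $\eta$ with $\eta(1)>\eta(0)$, the polynomial $\eta-(1-\alpha)\eta(0)-\alpha\eta(1)$ is the product of $x-\mu(\eta)$ and an affine function that is positive at $0$ and $1$. So (A1) and (A2) hold on compact sets of such quadratics. Theorems 3.1 and 3.2 therefore apply to both candidate sets of ADS.

Now let $\mu(g_0)<\alpha$, as for the Emax and log-linear curves of their study. Let $\rho$ be so small that $\mu(g)$ stays in a compact subset of $(0,\alpha)$. Each of the three displayed functions takes all values in $(0,\alpha)$, the last one for $\vartheta_3<0$. Hence all four models can interpolate $g$ at $0,\mu(g),1$ with parameters in a compact set. If $\Theta_s$ contains this set, (A3) holds with $\gamma=1$.

For such parameter sets and $\beta=1$, the best maximal risk of model averaging over all $K$-stage designs is therefore of exact order

$$n^{-(1-3^{1-K})}.$$

This is the rate (3.2) for $K-1$ stages, and no fixed number of stages gives $1/n$. For $\beta=2$ the best order is $1$ with one stage and $1/n$ with three stages. With two stages our bounds are $1/n$ and $n^{-4/5}$.

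### 4.2 Models with four parameters

Consider the non-nested models $\vartheta_1+\vartheta_2x+\vartheta_3x^2+\vartheta_4\varphi_s(x)$ with $\varphi_s(x)=x^3$, $e^x$ and $\log(1+x)$. Let $g_0$ be a quadratic, and let $\Theta_s$ be a closed ball around its coefficient vector on which all curves have positive derivative. Then (A1) and (A2) hold.

Since $\varphi_s'''$ has no zero, Rolle's theorem shows that $g(0)$, $g(1)$, $g(\mu(g))$ and $g'(\mu(g))$ are matched by a unique coefficient vector. This vector is within $O(\rho)$ of the centre of $\Theta_s$. For small $\rho$, (A3) thus holds with $\gamma=\beta$, and (3.1) is exact for every $K$ and every $\beta\in[1,2]$.

## 5 Conclusions

If the true curve may deviate from analytic candidate models, no one-stage design makes the estimates (W1)–(W3) uniformly consistent. Under the conditions of Theorem 3.3 interim analyses remove this obstacle, and for $\gamma=\beta$ the best rate is the one in (3.1). It is the same for fixed weights, smooth AIC-weights and model selection.

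The constants are not explicit, so we make no numerical claim about the sample sizes simulated by ADS. Two questions remain open. The lower bound covers fits to all observations, but we do not know whether such fits can attain it. For models with three parameters our bounds do not match when $\beta>1$, $K\ge2$ and $q_{K-1}<1/2$.

## 6 Technical assumptions and proofs

### 6.1 Assumptions

Write $Tf(x)=f(x)-(1-\alpha)f(0)-\alpha f(1)$.

- **(A1)** The compact set $\Theta_s$ lies in an open set $U_s$ such that $\eta_s$ is continuous on $[0,1]\times U_s$ and real-analytic on $(0,1)\times U_s$. On $U_s$ we have $\eta_s(0,\theta)\neq\eta_s(1,\theta)$, and $\theta\mapsto\mu(\eta_s(\cdot,\theta))$ is real-analytic.
- **(A2)** The curves $\eta\in\mathcal F_0$ have uniformly bounded second derivatives on $[0,1]$, and $|T\eta(x)|\ge c|x-\mu(\eta)|$ on $[0,1]$ for a constant $c>0$.
- **(A3)** (Order $\gamma$.) There is a constant $C$ such that for each $g\in\mathcal G_\beta$ and each $s$ some $\eta^*\in\mathcal F_s$ satisfies $\eta^*(0)=g(0)$, $\eta^*(1)=g(1)$ and $|\eta^*(x)-g(x)|\le C|x-\mu(g)|^\gamma$ on $[0,1]$.

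Below, $c$ and $C$ are positive constants which may change from line to line. They depend only on the models and on $g_0,\rho,\sigma,\alpha,\beta,\gamma,K$. We fix an interval $J=[\mu(g_0)-\omega,\mu(g_0)+\omega]\subset(0,1)$. We also fix a $C^\infty$ function $0\le\psi\le1$ which equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

### 6.2 A lower bound for the last stage

**Lemma 6.1.** *Under (A1) there are integers $d,\nu\ge1$ such that*

$$|\mu(\eta)-\mu(\tilde\eta)|^\nu\le Ch^{-d}\max_{0\le i\le d}|\eta(z_i)-\tilde\eta(z_i)|$$

*for all $\eta,\tilde\eta\in\mathcal F_0$ and all $z_0,\dots,z_d\in J$ with mutual distances at least $h>0$.*

*Proof.* Fix two models $s,s'$, possibly equal. Enlarge their parameter sets to finite unions of compact boxes in $U_s$ and $U_{s'}$. Put $F(x,\vartheta)=\eta_s(x,\theta)-\eta_{s'}(x,\theta')$, where $\vartheta=(\theta,\theta')$.

We first recall why the number of zeros of $F(\cdot,\vartheta)$ is uniformly bounded (compare Françoise and Pugh, 1986). The ring of analytic germs at a point is Noetherian. So each point has a neighbourhood $I_0\times V$ on which

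$$\partial_x^kF=\sum_{i<k}c_i\,\partial_x^iF,\qquad |c_i|\le A,$$

for some $k\ge1$ and $A$. Shrink the interval $I_0$ so that $kA|I_0|<1$. If $F(\cdot,\vartheta)$ has $k$ zeros in $I_0$, counted with multiplicity, Rolle's theorem gives $\sup_{I_0}|\partial_x^iF|\le|I_0|\sup_{I_0}|\partial_x^kF|$ for all $i<k$. The differential equation then forces $F(\cdot,\vartheta)=0$ on $I_0$, and hence on $[0,1]$. By compactness there is a $d$ such that $F(\cdot,\vartheta)$ either vanishes identically or has at most $d$ zeros in $J$, counted with multiplicity.

Let $Q(z_0,\dots,z_d,\vartheta)=\sum_{i=0}^dF[z_0,\dots,z_i]^2$ be the sum of the squared divided differences. It is analytic, also where nodes coincide. If $Q=0$ at nodes in $J$, then $F(\cdot,\vartheta)$ has $d+1$ zeros. The two curves then coincide, and the difference $P(\vartheta)$ of their effective doses is zero.

We use Łojasiewicz's inequality (Bierstone and Milman, 1988, Theorem 6.4) in the following form. If $P$ and $Q$ are analytic near a finite union of compact boxes, and $P$ vanishes at every zero of $Q$ in this set, then a positive power of $|P|$ is at most $C|Q|$ on the set. As $|P|\le1$, we obtain $|P|^{2\nu}\le CQ$ for an integer $\nu$.

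Finally, $|F[z_0,\dots,z_i]|\le(2/h)^i\max_l|F(z_l,\vartheta)|$. Take the largest $d$ and $\nu$ over all pairs of models. ∎

We now construct the prior. Set $m=2d+6\nu+7$. For an interval $I=[t,t+\delta]\subset J$ put

$$t_l=t+(l-\tfrac12)\delta/m,\qquad \psi_l(x)=\psi\big(4m(x-t_l)/\delta\big),\qquad l=1,\dots,m.$$

The function $\psi_l$ vanishes outside $I_l=[t_l-\frac{\delta}{4m},t_l+\frac{\delta}{4m}]\subset I$, and these intervals are at least $\delta/(2m)$ apart. Suppose that curves $f_1,\dots,f_m$ satisfy

$$\|f_j-g_0\|_\beta\le\rho/2,\qquad f_j-g_0\text{ is constant on }I,\qquad \mu(f_j)=t_j.\tag{6.1}$$

Define

$$f_{j,a}=f_j+b\sum_{l=1}^ma_l\psi_l,\qquad a\in[-1,1]^m,\qquad b=\kappa\delta^\beta .$$

Since $\|\sum_l a_l\psi_l\|_\beta\le C\delta^{-\beta}$, we can fix $\kappa\in(0,1]$, independently of $\delta$, such that $f_{j,a}\in\mathcal G_\beta$ and $b\le\ell\delta/(8m)$. Then $\mu(f_{j,a})$ lies within $\delta/(8m)$ of $t_j$, where $\psi_j=1$, and it solves $g_0(x)=g_0(t_j)-ba_j$. Hence

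$$|\mu(f_{j,a})-\mu(f_{j,a'})|\ge cb\,|a_j-a_j'|.\tag{6.2}$$

Let $\pi$ be the distribution of $f_{j,a}$ when $j$ and $a$ are independent and uniform.

**Proposition 6.2.** *Assume (A1). There are $\delta^*,c>0$ such that the following holds whenever $\delta\le\delta^*$ and (6.1) is satisfied. Fix arbitrary data for the first $K-1$ stages, the randomization, the set $D$ and any finite design for the last stage. Let $\mathbb E^\circ_g$ denote expectation over the responses of the last stage. Then, for all weights (W1)–(W3),*

$$\int\mathbb E_g^\circ|\hat\mu_{\rm mav}-\mu(g)|\,d\pi(g)\ge c\,\delta^\beta.$$

*Proof.* Sums over $i$ refer to the last stage, and $\delta$ is assumed sufficiently small. Put $W_l=\sum_i\psi_l(x_i)$, and choose $j$ with $W:=W_j=\min_lW_l$. It suffices to prove

$$\int_{[-1,1]^m}\mathbb E^\circ_{f_{j,a}}|\hat\mu_{\rm mav}-\mu(f_{j,a})|\,da\ge cb.\tag{6.3}$$

Let $e_l$ be the $l$th unit vector. If $W\le b^{-2}$, the mean vectors under $a$ and $a+e_j$ have Euclidean distance at most $1$. The integral of the minimum of the two normal densities is then at least $c$. By (6.2), the two expected errors add up to at least $cb$. Integration over $\{a_j\le0\}$ gives (6.3).

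From now on let $W>b^{-2}$. We use the same errors for all $a$, writing $Y_i(a)=f_{j,a}(x_i)+\varepsilon_i$. Let $S(\eta,a)$ be the corresponding sum of squares over $D$. For continuous $f$ put

$$M_l(f)=W_l^{-1}\sum_i\psi_l(x_i)f(x_i).$$

By the intermediate value theorem, $M_l(f)$ is a value of $f$ on $I_l$.

*Step 1: a direction that the models do not see.* For polynomials $p$ of degree at most $m-2$, Lagrange interpolation gives

$$\sup_I|p|\le\Lambda\max_{l\ne j}|M_l(p)|,\qquad \Lambda=(m-1)(2m)^{m-2}.$$

Thus $p\mapsto(M_l(p))_{l\ne j}$ is a bijection onto $\mathbb R^{m-1}$. On these polynomials we therefore have $M_j=\sum_{l\ne j}c_lM_l$ with $\sum|c_l|\le\Lambda$. Define

$$u_j=\frac1{2(1+\Lambda)},\qquad u_l=-u_jc_l\frac{W}{W_l}\quad(l\ne j),\qquad v_i=b\sum_lu_l\psi_l(x_i).$$

Then $|u_l|\le\frac12$, $\sum|v_i|\le bW$ and $\sum v_i^2\le b^2W$. Moreover, $\sum v_ip(x_i)=0$ if $\deg p\le m-2$. Put

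$$\tau=\delta^{d+1+3\nu},\qquad \Gamma=bW\tau^2 .$$

By Taylor's formula, (A1) and the choice of $m$, we have $|\sum v_i\eta(x_i)|\le CbW\delta^{m-1}=C\Gamma\delta^4$ for all $\eta\in\mathcal F_0$. Hence, for $z\in[0,1]$,

$$\sup_{\eta\in\mathcal F_0}|S(\eta,a+zu)-S(\eta,a)-\Delta_z|\le C\Gamma\delta^4,\tag{6.4}$$

where $\Delta_z=2z\sum v_iY_i(a)+z^2\sum v_i^2$ does not depend on $\eta$.

*Step 2: the fits are stable.* Let $a$ be uniform on $[-\frac12,\frac12]^m$ and independent of the errors. For $s=0,1,\dots,r$ define the set of near-minimizers

$$\mathcal N_s=\Big\{\eta\in\mathcal F_s:S(\eta,a)\le\min_{\mathcal F_s}S(\cdot,a)+\Gamma\Big\}.$$

We show that the randomness of $a$ makes these sets small. The idea is that of the isolation lemma of Mulmuley et al. (1987).

Up to a term not depending on $\eta$, the quantity $-S(\eta,a)$ equals $2b\sum_la_lW_lM_l(\eta)-S(\eta,0)$. Let $\phi_s(a)$ be the maximum of this expression over $\mathcal F_s$. The function $\phi_s$ is convex, and it is Lipschitz in $a_l$ with constant $CbW_l$. For $\eta,\tilde\eta\in\mathcal N_s$,

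$$\phi_s(a+\tau e_l)\ge\phi_s(a)-\Gamma+2b\tau W_lM_l(\eta),\qquad \phi_s(a-\tau e_l)\ge\phi_s(a)-\Gamma-2b\tau W_lM_l(\tilde\eta).$$

Adding these inequalities and using $W\le W_l$ gives

$$|M_l(\eta-\tilde\eta)|\le\tau+V_{sl},\qquad V_{sl}=\frac{\phi_s(a+\tau e_l)+\phi_s(a-\tau e_l)-2\phi_s(a)}{2b\tau W_l}\ge0 .$$

The integral of the numerator over $a_l\in[-\frac12,\frac12]$ reduces to two boundary terms. Each is an integral, over an interval of length $\tau$, of an increment of $\phi_s$ with step $\tau$. The integral is therefore at most $CbW_l\tau^2$, and $\mathbb EV_{sl}\le C\tau$.

By Markov's inequality, all $V_{sl}$ are at most $\tau/\delta$ with probability at least $1-C\delta$. On this event, $|\eta-\tilde\eta|\le2\tau/\delta$ at some point of each $I_l$. Lemma 6.1 and the choice of $\tau$ yield

$$|\mu(\eta)-\mu(\tilde\eta)|\le C\delta^3\qquad(\eta,\tilde\eta\in\mathcal N_s,\ s=0,\dots,r).\tag{6.5}$$

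Write $\hat\mu_s(z)$ and $\hat\mu_{\rm mav}(z)$ for the estimates computed from the responses $Y_i(a+zu)$. By (6.4), every minimizer of $S(\cdot,a+zu)$ over $\mathcal F_s$ belongs to $\mathcal N_s$. Consequently,

$$|\hat\mu_s(z)-\hat\mu_s(z')|\le C\delta^3\qquad(z,z'\in[0,1],\ s=1,\dots,r).\tag{6.6}$$

*Step 3: two bounds for the noise.* Let $S_*=\min_{\mathcal F_0}S(\cdot,a)$. With probability at least $1-C\delta$,

$$|\Delta_1|\le CbW\delta^{1/2},\qquad S_*\ge\sigma^2W/4.\tag{6.7}$$

For the first bound, $\sum v_i=0$ implies $|\sum v_if_{j,a}(x_i)|\le CbW\delta$, and we have $\sum v_i^2\le bW\delta$. The standard deviation of $\sum v_i\varepsilon_i$ is at most $\sigma b\sqrt W\le\sigma b^2W\le\sigma bW\delta$, so Chebyshev's inequality applies.

For the second bound, let $N\ge W>\delta^{-2}$ be the number of last-stage observations in $I$, and let $\bar\varepsilon$ be their mean error. On $I$, the function $f_{j,a}-\eta$ is within $C\delta$ of a constant. Therefore

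$$S(\eta,a)^{1/2}\ge\Big(\sum_{x_i\in I}(\varepsilon_i-\bar\varepsilon)^2\Big)^{1/2}-C\delta\sqrt N\qquad(\eta\in\mathcal F_0).$$

The sum is at least $\sigma^2N/2$ with probability at least $1-C/N$.

*Step 4: the average is stable.* Suppose that (6.5)–(6.7) hold. We claim that there are distinct $z,z'\in\{0,\frac1r,\dots,1\}$ with

$$|\hat\mu_{\rm mav}(z)-\hat\mu_{\rm mav}(z')|\le Cb\delta^{1/2}.\tag{6.8}$$

Note that $\delta^3\le Cb\delta^{1/2}$, because $\beta\le2$. For (W1) the claim follows from (6.6). For (W3) the same model is selected at two of the $r+1$ values of $z$, and (6.6) applies again.

For (W2) take $z=0$ and $z'=1$. Let $S_s$ and $S_s'$ be the corresponding minimal sums of squares, and put

$$X_s=\log\frac{S_s}{S_*}\ge0,\qquad X_s'=\log\frac{S_s'}{S_*+\Delta_1},\qquad \zeta=\frac{\Gamma}{S_*}.$$

By (6.7), $\zeta\le1$ and $|\Delta_1|/S_*\le Cb\delta^{1/2}$. The two weight vectors are proportional to $e^{-p_s-\lambda X_s}$ and $e^{-p_s-\lambda X_s'}$.

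By (6.4), $|S_s'-S_s-\Delta_1|\le C\Gamma\delta^4$. Furthermore,

$$\log\frac{S_s+\Delta_1}{S_*+\Delta_1}=\log\big(1+y(e^{X_s}-1)\big),\qquad y=\frac{S_*}{S_*+\Delta_1}.$$

The right side equals $X_s$ at $y=1$, and its derivative in $y$ lies in $[0,2X_s]$ for $y\ge\frac12$. It follows that

$$|X_s'-X_s|\le C\big(b\delta^{1/2}X_s+\zeta\delta^4\big).\tag{6.9}$$

Suppose first that $\lambda\zeta\le1/\delta$. Then (6.9) gives

$$|e^{-\lambda X_s'}-e^{-\lambda X_s}|\le Cb\delta^{1/2}(1+\lambda X_s)e^{-\lambda X_s/2}\le Cb\delta^{1/2}.$$

Some $X_s$ is zero, so both normalizing sums are at least $c$. The weights thus change by at most $Cb\delta^{1/2}$, and (6.8) follows from (6.6).

Suppose next that $\lambda\zeta>1/\delta$. A model with $S_s>S_*+\Gamma$ has $X_s\ge\zeta/2$ and, by (6.9), $X_s'\ge\zeta/3$. A model with $S_s=S_*$ has $X_s=0$ and $X_s'\le\zeta/12$. The models with $S_s>S_*+\Gamma$ therefore have total weight at most $Ce^{-1/(4\delta)}$, both at $z=0$ and at $z=1$. For all other models the fits at $z=0$ belong to $\mathcal N_0$. By (6.5) and (6.6), their estimates at $z=0$ and $z=1$ all lie in one interval of length $C\delta^3$. This proves (6.8).

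*Step 5: conclusion.* By (6.2), the targets belonging to $z$ and $z'$ in (6.8) differ by at least $cb$. For small $\delta$, with probability at least $\frac12$,

$$\sum_{k=0}^r\big|\hat\mu_{\rm mav}(k/r)-\mu(f_{j,a+ku/r})\big|\ge cb.$$

The vector $u$ depends neither on $a$ nor on the errors. Each $a+ku/r$ is therefore uniform on a unit cube in $[-1,1]^m$ and independent of the errors. Taking expectations gives (6.3). ∎

### 6.3 Proofs of Theorems 3.1 and 3.2

We first find a curve near whose target the early stages take few observations. Stagewise changes of measure of this kind are familiar from batched bandit problems (Perchet et al., 2016).

Put $\delta_k=n^{-q_k}$ and $h_k=\delta_k^{1/\beta}\ge\delta_k$. By (1.1),

$$\delta_k/h_{k+1}=n\delta_{k+1}^2.\tag{6.10}$$

Let $\mathcal H_k$ be the $\sigma$-field generated by the randomization and the first $k$ stages.

**Lemma 6.3.** *Let $0\le k<K$ and $q_k<\frac12$. For large $n$ and every design there is a curve $g_k$ with the following properties, where $J_k=[\mu(g_k)-\omega h_k,\mu(g_k)+\omega h_k]$.*

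1. *We have $\|g_k-g_0\|_\beta\le k\rho/(2K)$ and $J_k\subset J$, and $g_k-g_0$ is constant on $J_k$.*
2. *There is an event $A_k\in\mathcal H_k$ with $\mathbb P_{g_k}(A_k)\ge c$ on which the first $k$ stages have at most $C\delta_k^{-2}$ observations in $J_k$.*

We note two consequences of these properties before proving the lemma. Write $t=\mu(g_k)$, and for $z\in[t,t+c_0\delta_k]$ put

$$g_{k,z}(x)=g_k(x)-\big(g_0(z)-g_0(t)\big)\,\psi\Big(\frac{x-t}{\omega h_k}\Big).$$

If the constant $c_0\le\omega/2$ is small enough, then

$$\|g_{k,z}-g_k\|_\beta\le\frac{\rho}{2K},\qquad g_{k,z}-g_0\text{ is constant on }[t,t+c_0\delta_k],\qquad \mu(g_{k,z})=z.\tag{6.11}$$

Next, suppose that $|g-g_k|\le C\delta_k1_{J_k}$, as is the case for $g=g_{k,z}$. Then every $\mathcal H_k$-measurable $Z\ge0$ satisfies

$$\mathbb E_{g_k}[1_{A_k}Z]\le C\,(\mathbb E_gZ^2)^{1/2}.\tag{6.12}$$

Indeed, the likelihood ratios on $\mathcal H_k$ obey

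$$\Big(\frac{d\mathbb P_{g_k}}{d\mathbb P_g}\Big)^2=\frac{d\mathbb P_{2g_k-g}}{d\mathbb P_g}\exp\Big(\sigma^{-2}\sum_i(g_k-g)^2(x_i)\Big),$$

where the sum runs over the first $k$ stages. The sum is at most $C$ on $A_k$, so (6.12) follows from the Cauchy–Schwarz inequality.

*Proof of Lemma 6.3.* For $k=0$ take $g_0$ and the sure event. Suppose that $g_k$ has been constructed and that $q_{k+1}<\frac12$. By (6.10), for large $n$ the interval $[t,t+c_0\delta_k]$ contains $M\ge cn\delta_{k+1}^2$ disjoint closed intervals of length $2\omega h_{k+1}$. At least half of them receive at most $2n/M$ observations in the first $k+1$ stages.

Hence for one fixed interval $J_{k+1}$ among them, the event

$$A_{k+1}=A_k\cap\{J_{k+1}\text{ receives at most }2n/M\text{ observations in the first }k+1\text{ stages}\}$$

has $\mathbb P_{g_k}$-probability at least $\mathbb P_{g_k}(A_k)/2$. This event belongs to $\mathcal H_k$, because the doses of stage $k+1$ are $\mathcal H_k$-measurable.

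Let $z$ be the midpoint of $J_{k+1}$ and put $g_{k+1}=g_{k,z}$. Property 1 follows from (6.11). Property 2 follows from $2n/M\le C\delta_{k+1}^{-2}$ and from (6.12) with $Z=1_{A_{k+1}}$. ∎

**Proof of Theorem 3.1.** Take $\beta=2$, $K=1$, $t=\mu(g_0)$, $\delta=\min\{c_0,\delta^*\}$ and $f_j=g_{0,t_j}$. By (6.11), condition (6.1) holds. The resulting prior depends neither on $n$ nor on the design, and it has the stated form. Proposition 6.2 and Jensen's inequality give the first assertion.

Now apply this assertion to exact designs whose proportions on the support of $\xi$ converge to those of $\xi$. The group means converge almost surely. By compactness and the uniqueness of the best approximation, $\hat\mu_s\to\mu(\eta^*_{s,g,\xi})$. By dominated convergence, the integrated squared bias in $\Phi^\pi_{\rm mav}(\xi)$ is at least $c$. ∎

**Proof of Theorem 3.2.** Put $k=K-1$, and suppose first that $2\beta q_k<1$. Then Lemma 6.3 applies. Take

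$$t=\mu(g_k),\qquad \delta=\min\{c_0,\delta^*\}\,\delta_k,\qquad f_j=g_{k,t_j}.$$

Condition (6.1) holds by (6.11), and every $g=f_{j,a}$ satisfies $|g-g_k|\le C\delta_k1_{J_k}$. The quantity $Z_g=\mathbb E^\circ_g|\hat\mu_{\rm mav}-\mu(g)|$ is $\mathcal H_k$-measurable. By Jensen's inequality, (6.12) and Proposition 6.2,

$$\sup_{g\in\mathcal G_\beta}\big(\mathbb E_g(\hat\mu_{\rm mav}-\mu(g))^2\big)^{1/2}\ge\int(\mathbb E_gZ_g^2)^{1/2}d\pi(g)\ge c\,\mathbb E_{g_k}\Big[1_{A_k}\int Z_g\,d\pi(g)\Big]\ge c\,\delta_k^\beta .$$

This is (3.1).

For Bayesian model averaging, only Step 4 of Proposition 6.2 has to be replaced. If $K\ge2$, then $\delta\le n^{-1/3}$, so that $W\le\delta^{-3}$ and $\Gamma\le1$. The posterior has a density proportional to $\exp(-S(\eta)/(2\sigma^2))$ with respect to the prior. By (6.4), the ratio of the posterior densities at $a+u$ and $a$ lies between $e^{-C\delta^4}$ and $e^{C\delta^4}$. The posterior mean of $\mu(\eta)\in[0,1]$ thus changes by at most $C\delta^4$, which gives (6.8).

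Finally, suppose that $2\beta q_k\ge1$. Compare $g_0$ with $g_{0,z}$, where $z=\mu(g_0)+c_0n^{-1/2}$. These curves differ by at most $Cn^{-1/2}$, so the Kullback–Leibler divergence of the two experiments is at most $C$ for every design. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives maximal risk at least $c/n$ for every estimate. ∎

### 6.4 Proof of Theorem 3.3

Write $\mu=\mu(g)$. All bounds are uniform in $g\in\mathcal G_\beta$. The pilot estimate uses a grid whose mesh grows with the distance from the previous estimate, which avoids logarithmic factors.

**Lemma 6.4.** *Let $0<h\le\delta\le1$ and $t\in[0,1]$. One stage with at most $16\delta h^{-2\beta-1}$ observations yields an estimate $t'\in[0,1]$ with*

$$\|t'-\mu\|_{L^6}\le Ch^\beta(1+|t-\mu|/\delta).$$

*Proof.* For $j\in\mathbb Z$ put $d_j=h(1+|j|h/\delta)$ and $z_j=t+jd_j$. Directly from these formulas,

$$d_j\le(1+|j-k|)\,d_k,\qquad |z_j-z_k|\ge\tfrac12|j-k|\max\{d_j,d_k\}.\tag{6.13}$$

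The distance from $z_j$ to the next node away from $t$ is at most $2d_j$. Keep only the indices with $z_j\in[0,1]$, for which $d_j\le1$, and put $B_j=[z_j-2d_j,z_j+2d_j]\cap[0,1]$.

Take $\lceil d_j^{-2\beta}\rceil$ observations at each endpoint of $B_j$, and let $L_j$ be the line through the two means. Take $\lceil h^{-2\beta}\rceil$ further observations at each of $0$ and $1$. Let $\hat y$ be the resulting estimate of $(1-\alpha)g(0)+\alpha g(1)=g(\mu)$. The total number of observations is at most

$$4h^{-2\beta}\Big(1+\sum_{j\in\mathbb Z}(1+|j|h/\delta)^{-2}\Big)\le16\delta h^{-2\beta-1}.$$

Let $(\hat\jmath,t')$ minimize $|L_j(x)-\hat y|$ over all $j$ and $x\in B_j$.

We have $\sup_{B_j}|L_j-g|\le d_j^\beta V_j$, where $V_j=C+\sigma|Z_j|+\sigma|Z_j'|$ with standard normal $Z_j,Z_j'$. Let $z_k$ be the node between $t$ and $\mu$ that is closest to $\mu$. Then $\mu\in B_k$, and comparison with the pair $(k,\mu)$ gives

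$$\ell|t'-\mu|\le|g(t')-g(\mu)|\le d_{\hat\jmath}^\beta V_{\hat\jmath}+d_k^\beta V_k+2|\hat y-g(\mu)|.$$

By (6.13), $|t'-\mu|\ge(\frac12|\hat\jmath-k|-4)_+\,d_{\hat\jmath}^\beta$. Subtracting $\ell/2$ times this inequality, we obtain

$$\frac\ell2|t'-\mu|\le d_k^\beta\Big\{V_k+\sum_j(1+|j-k|)^\beta\Big[V_j-\frac\ell2\Big(\frac{|j-k|}2-4\Big)_+\Big]_+\Big\}+2|\hat y-g(\mu)|.$$

The $V_j$ have Gaussian tails, so the expression in braces has $L^6$-norm at most $C$. The last term has norm at most $Ch^\beta$. With $v=|k|h/\delta$ we have $\delta v(1+v)=|z_k-t|\le|t-\mu|$. Hence

$$d_k^2=h^2(1+v)^2\le h^2(1+2|t-\mu|/\delta).$$

Since $\beta\le2$, the lemma follows. ∎

Let $N=n/(16K)\ge1$, $\bar\delta_k=N^{-\min\{q_k,1/2\}}$ and $\hat t_0=\frac12$. In stage $k$ apply Lemma 6.4 with

$$t=\hat t_{k-1},\qquad h=\bar\delta_k^{1/\beta},\qquad \delta=\max\{h,\bar\delta_{k-1}\},$$

and call the result $\hat t_k$.

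If $\delta=h$, then $\delta h^{-2\beta-1}=\bar\delta_k^{-2}\le N$. Otherwise $\bar\delta_{k-1}>N^{-1/2}$, so that $\delta=N^{-q_{k-1}}$, and (1.1) gives the same bound. Each stage thus uses at most $n/K$ observations. Conditioning on the previous stages and using induction, we obtain

$$\|\hat t_k-\mu\|_{L^6}\le C\bar\delta_k.\tag{6.14}$$

For $k=K$ this proves (3.2).

For the theorem, stop after stage $K-1$. Put $h=\bar\delta_{K-1}$ and choose an interval $[x',x'']\subset[0,1]$ of length $h$ containing $\hat t_{K-1}$. In the last stage take $\lfloor n/(4K)\rfloor$ observations at each of $0,x',x'',1$.

Let $U=1+|\hat t_{K-1}-\mu|/h$, and let $R$ be the largest absolute mean error in the four groups. Then $\|U\|_{L^6}\le C$ by (6.14), $\mathbb ER^2\le C/n$, and $R$ is independent of $U$. Both $x'$ and $x''$ are within $Uh$ of $\mu$.

Fix $s$, take $\eta^*$ from (A3), and put $F=\hat\eta_s-\eta^*$. The curve $\hat\eta_s$ fits the four group means at least as well as $\eta^*$. Hence $|F|\le C((Uh)^\gamma+R)$ at the four doses. By (A2), linear interpolation or extrapolation from $x'$ and $x''$ gives

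$$|F(\mu)|\le2U\max\{|F(x')|,|F(x'')|\}+C(Uh)^2\le C(U^3h^\gamma+UR).$$

Since $T\eta^*(\mu)=Tg(\mu)=0$, Assumption (A2) yields

$$c\,|\hat\mu_s-\mu|\le|T\hat\eta_s(\mu)|=|TF(\mu)|\le C(U^3h^\gamma+UR).$$

The right side does not depend on $s$, so the bound carries over to every convex combination of the $\hat\mu_s$. Therefore

$$\mathbb E_g(\hat\mu_{\rm mav}-\mu)^2\le C(h^{2\gamma}+1/n)\le Cn^{-\min\{1,\,2\gamma q_{K-1}\}}.$$

This proves Theorem 3.3. ∎
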